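\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\Ed}{\mathcal{E}_d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[Non-exchangeability and the distance to exchangeable copulas]{Maximal Non-Exchangeability for Each Permutation and the Distance to Exchangeable Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harder and Stadtm\"uller proved that permuting the arguments of a $d$-copula changes its value by at most $(d-1)/(d+1)$. We find the exact maximal change for every single permutation, both at each point and uniformly. The uniform value depends only on $d$ and the number of odd cycles. For $d\ge3$ we then bound the uniform distance between a copula and its symmetrization by an explicit constant, which is attained whenever $d\ne4,6$. Finally, we show that the largest uniform distance of a $d$-copula from the class of exchangeable copulas converges to $\gamma=0.5430\ldots$, the root of $\gamma(2-e^{-1/\gamma})=1$, at the exact rate $d^{-1/2}$.
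\end{abstract}
\maketitle

\section{Introduction}
By the theorem of \citet{Sklar}, the dependence within a continuous random vector is described by its copula, a distribution function on $[0,1]^d$ with uniform margins. Many copula models treat all coordinates alike. Before such a model is tested or fitted, one would like to know how strongly its symmetry can be violated, and how much may be lost by imposing it.

Throughout, $d\ge2$, $\Cd$ is the set of $d$-copulas and $\|\cdot\|$ is the supremum norm on $[0,1]^d$. Every $C\in\Cd$ is nondecreasing and $1$-Lipschitz in each argument, and lies between the Fr\'echet--Hoeffding bounds $W(\bm u)=(\sum_iu_i-d+1)^+$ and $M(\bm u)=\min_iu_i$. For a permutation $\pi\in S_d$ we put $\bm u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)})$ and $C_\pi(\bm u)=C(\bm u_\pi)$.

\begin{definition}
A copula $C$ is \emph{exchangeable} if $C_\pi=C$ for all $\pi\in S_d$. The set of exchangeable $d$-copulas is denoted by $\Ed$. The \emph{symmetrization} of $C\in\Cd$ is $\bar C=\frac1{d!}\sum_{\pi\in S_d}C_\pi\in\Ed$.
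\end{definition}

For $d=2$, \citet{KM} and \citet{Nelsen} obtained the sharp bound $\|C-C_\pi\|\le1/3$. It rests on the pointwise formula
\begin{equation}\label{biv}
\max_{C\in\mathcal C_2}|C(u,v)-C(v,u)|=\min\{u,v,1-u,1-v,|u-v|\}.
\end{equation}
\citet{HS} extended the uniform bound to all dimensions:
\begin{equation}\label{HSeq}
\max_{\pi\in S_d}\,\max_{C\in\Cd}\|C-C_\pi\|=\frac{d-1}{d+1}.
\end{equation}
They also gave pointwise upper bounds which do not depend on $\pi$. The other extremal results on non-exchangeability known to us are bivariate. They concern subclasses \citep{AP,KKMO18}, other norms \citep{SS}, or the relation to radial asymmetry \citep{KKMO26}. In dimension $d$, \citet{KST} recently solved a related problem for the distance from independence.

For $d=2$ there is only one nontrivial permutation, and $\bar C$ is a nearest exchangeable copula, at distance $\frac12\|C-C_\pi\|$. So the constant $1/3$ answers three questions at once: how far $C$ can be from $C_\pi$ for a given $\pi$, how far from $\bar C$, and how far from $\Ed$. For $d>2$ these questions separate, and \eqref{HSeq} only gives estimates. For the third one it places the answer between $\frac12\cdot\frac{d-1}{d+1}$ and $\frac{d-1}{d+1}$. We answer the first question completely, the second for $d\ne4,6$, and the third up to a term whose order we determine.

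\section{Main Results}
The first theorem contains both \eqref{biv} and \eqref{HSeq}.

\begin{theorem}\label{T1}
Let $\pi\in S_d$ have $c$ cycles of odd length, fixed points included, and let $c'=\max\{c,1\}$. Then, for every $\bm u\in[0,1]^d$,
\begin{equation}\label{point}
\max_{C\in\Cd}|C(\bm u)-C(\bm u_\pi)|=\min\Bigl\{M(\bm u)-W(\bm u),\ \frac12\sum_{i=1}^d|u_i-u_{\pi(i)}|\Bigr\},
\end{equation}
and
\begin{equation}\label{unif}
\max_{C\in\Cd}\|C-C_\pi\|=\frac{d-c'}{d-c'+2}.
\end{equation}
\end{theorem}

The second theorem treats all permutations together. Put
\[
f_d(r,j)=\frac r{r+j}\left(1-\frac{\binom rj}{\binom dj}\right),\qquad
\kappa_d=\max\{f_d(r,j):\ r,j\in\mathbb N,\ 1\le j\le r\le d/2\}.
\]

\begin{theorem}\label{T2}
Let $d\ge3$. Then $\|C-\bar C\|\le\kappa_d$ for all $C\in\Cd$. If $d\ne4,6$, equality holds for some $C\in\Cd$.
\end{theorem}

The third theorem concerns the best exchangeable approximation. Let
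\[
\delta_d=\max_{C\in\Cd}\,\min_{G\in\Ed}\|C-G\|,\qquad
\rho_d=\min_{G\in\Ed}\,\max_{C\in\Cd}\|C-G\|.
\]
These extrema exist by compactness, and $\delta_d\le\rho_d$. The function $\varphi(t)=t(2-e^{-1/t})$ has derivative in $(1,2)$ on $(0,\infty)$. Let $\gamma=0.54306\ldots$ be the unique solution of $\varphi(\gamma)=1$.

\begin{theorem}\label{T3}
For every $d\ge2$,
\[
\gamma-\frac2{\sqrt d}\ \le\ \delta_d\ \le\ \rho_d\ \le\ \gamma-\frac1{400\sqrt d}.
\]
\end{theorem}

\noindent\textbf{Remarks.}

\noindent i) By \eqref{unif}, the constant in \eqref{HSeq} is optimal for $\pi$ if and only if $\pi$ has at most one odd cycle. The proportion of such permutations tends to $0$ as $d\to\infty$. Indeed, the numbers of cycles of lengths $1,3,5,\dots$ in a uniform permutation converge to independent Poisson variables with means $1,\frac13,\frac15,\dots$ \citep[see][]{AT}.

\smallskip\noindent ii) For instance $\kappa_3=\frac13$, $\kappa_5=\frac9{20}$ and $\kappa_{10}=\frac{26}{45}$, where \eqref{HSeq} gives $\frac12$, $\frac23$ and $\frac9{11}$. In Section~\ref{add} we show that $\kappa_d=1-e(\log d)/d+O(1/d)$. For $d=2$ the sharp bound is $1/6$. For $d=4$ and $d=6$ we prove only the upper bound.

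\smallskip\noindent iii) In high dimension, symmetrization may cause an error close to $1$. By Theorem~\ref{T3}, a single exchangeable copula lies within $\gamma$ of all $d$-copulas. Choosing the approximation separately for each $C$ gains only $O(d^{-1/2})$ in the worst case. The estimate $\delta_d\ge\frac12\cdot\frac{d-1}{d+1}$ is not sharp in high dimension: Lemma~\ref{Llow} with $k=50$ gives $\delta_d>\frac12$ for $d\ge400$. We do not determine $\delta_d$ exactly for fixed $d\ge3$.

\medskip
Theorem~\ref{T1} also limits the difference between two margins of one copula. For margins whose common variables are aligned, the bound of \citet[Corollary~2.1]{HS} can be replaced by one that is free of $d$.

\begin{corollary}
Let $I$ and $J$ be tuples of equal length, each consisting of distinct indices from $\{1,\dots,d\}$. Suppose that they differ in $k$ positions and that every common index has the same position in both. Then the corresponding margins of any $C\in\Cd$ satisfy $\|C_I-C_J\|\le k/(k+1)$.
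\end{corollary}
\begin{proof}
A product of $k$ disjoint transpositions maps $I$ to $J$. It has $d-2k$ odd cycles, so the right side of \eqref{unif} is at most $k/(k+1)$.
\end{proof}

\section{Proofs of the main results}
We start with the largest possible increment of a copula between two points. This is related to the improved Fr\'echet--Hoeffding bounds of \citet{Tankov} and \citet{LP}, and to the trivariate interpolation results of \citet{DB}. We give a direct proof.

\begin{lemma}\label{Ltwo}
For $\bm u,\bm v\in[0,1]^d$ and $D=\sum_i(u_i-v_i)^+$,
\[
\max_{C\in\Cd}\bigl(C(\bm u)-C(\bm v)\bigr)=\min\{M(\bm u)-W(\bm v),\,D\}.
\]
\end{lemma}
\begin{proof}
The inequality ``$\le$'' follows from $W\le C\le M$, monotonicity and the Lipschitz property.

For the converse put $a_i=1-u_i$, $b_i=1-v_i$ and $t=\max_ia_i$. Choose numbers $y_i$ and then $x_i$ with
\begin{align*}
&0\le y_i\le(b_i-a_i)^+, && \textstyle\sum_iy_i=\min\{D,1-t\},\\
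&0\le x_i\le b_i-y_i, && \textstyle\sum_ix_i=\min\{t,\sum_ib_i-\sum_iy_i\}.
\end{align*}
In $[0,1)$ with Lebesgue measure, take pairwise disjoint intervals $X_i\subset[0,t)$ and $Y_i\subset[t,1)$ of lengths $x_i$ and $y_i$. Take $A_i\subset[0,t)$ of measure $a_i$ which contains $X_i$ or is contained in it.

If $b_i\le a_i$, then $y_i=0$, and we choose $B_i$ of measure $b_i$ with $X_i\subset B_i\subset A_i$. If $b_i>a_i$, then $A_i\cup X_i\cup Y_i$ has measure $\max\{a_i,x_i\}+y_i\le b_i$, and we choose a superset $B_i$ of measure $b_i$. In both cases $A_i$ and $B_i$ are nested. Hence there is a uniform variable $U_i$ with $\{U_i>u_i\}=A_i$ and $\{U_i>v_i\}=B_i$ almost surely. The copula $C$ of $(U_1,\dots,U_d)$ satisfies $C(\bm u)\ge1-t=M(\bm u)$ and
\[
1-C(\bm v)\ge\sum_i(x_i+y_i)=\min\Bigl\{t+D,\,1,\,\sum_ib_i\Bigr\}=\min\{t+D,\,1-W(\bm v)\}.
\]
Adding the two inequalities proves the claim.
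\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The functions $M$ and $W$ are symmetric, and $\sum_i(u_i-u_{\pi(i)})=0$. So Lemma~\ref{Ltwo}, applied to $(\bm u,\bm u_\pi)$ and to $(\bm u_\pi,\bm u)$, gives \eqref{point}.

Let $\Delta$ be the right side of \eqref{point} and let $m=M(\bm u)$, so that $\Delta\le m$. Put
\[
n(x)=\#\{i:u_{\pi(i)}\le x<u_i\},\qquad k(x)=\#\{i:u_i\le x\}.
\]
The second and the first term in \eqref{point} give, respectively,
\begin{equation}\label{levels}
\Delta\le\int_m^1n(x)\,dx,\qquad
\Delta\le\sum_i(1-u_i)-(1-m)=\int_m^1(k(x)-1)\,dx.
\end{equation}
If $i$ is counted in $n(x)$, then $\pi(i)$ is not. A cycle of length $\ell$ therefore contributes at most $\lfloor\ell/2\rfloor$, and $n(x)\le\nu:=(d-c)/2$. Thus $\Delta\le\nu(1-\Delta)$, that is, $\Delta\le\nu/(\nu+1)$. Moreover $n(x)\le d-k(x)$. Adding the inequalities \eqref{levels} yields $2\Delta\le(d-1)(1-\Delta)$, that is, $\Delta\le(d-1)/(d+1)$. This proves ``$\le$'' in \eqref{unif}.

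Let $T$ consist of the second, fourth, \dots\ element of every cycle. Then $|T|=\nu$ and $\pi(T)\cap T=\emptyset$. If $c\ge1$, put $u_i=1$ on $T$ and $u_i=\nu/(\nu+1)$ elsewhere. Since $d-\nu\ge\nu+1$, we have $W(\bm u)=0$, and both terms in \eqref{point} equal $\nu/(\nu+1)$. If $c=0$, put $u_i=(d-1)/(d+1)$ off $T$, $u_i=d/(d+1)$ for one $i\in T$, and $u_i=1$ on the rest of $T$. Then $\sum_i(1-u_i)=1$, and both terms equal $(d-1)/(d+1)$.
\end{proof}

We turn to Theorem~\ref{T2}, so let $d\ge3$. Fix $\bm u\in[0,1]^d$, let $m=M(\bm u)$, and put
\[
R(x)=\#\{i:u_i\ge x\},\qquad p(\bm x)=\frac1{d!}\#\{\pi\in S_d:\bm x\le\bm u_\pi\}.
\]
If $\bm U$ has distribution function $C$, then $\bar C(\bm u)=\EE p(\bm U)$. We estimate $\pm(\ind\{\bm x\le\bm u\}-p(\bm x))$ by sums of functions of one coordinate, as in the duality approach to Fr\'echet bounds \citep{Ru}.

Call a sequence of integers $\bm r=(r_1,\dots,r_j)$, $j\ge0$, \emph{admissible} if $r_1\le\dots\le r_j\le d-1$ and $r_h\ge h$ for all $h$. Define
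\begin{equation}\label{defK}
Q(\bm r)=\prod_{h=1}^j\frac{r_h-h+1}{d-h+1},\qquad S(\bm r)=\sum_{h=1}^j\frac1{r_h},\qquad
K=\max_{\bm r\text{ admissible}}\frac{1-Q(\bm r)}{1+S(\bm r)}.
\end{equation}
We write $[r,j]$ for the constant sequence with $j$ entries equal to $r$. Its ratio in \eqref{defK} is $f_d(r,j)$, so $K\ge\kappa_d$.

\begin{lemma}\label{Lup}
For every $C\in\Cd$ we have $C(\bm u)-\bar C(\bm u)\le K$.
\end{lemma}
\begin{proof}
Let $\bm x\le\bm u$, let $x_{i_1}\ge\dots\ge x_{i_j}$ be the components of $\bm x$ exceeding $m$, and put $r_h=R(x_{i_h})$. This sequence is admissible, because $u_{i_1},\dots,u_{i_h}\ge x_{i_h}>m$. Choosing $\pi(i_1),\pi(i_2),\dots$ in turn shows that $p(\bm x)=Q(\bm r)$. Hence $1-p(\bm x)\le K(1+S(\bm r))$. It follows that, for all $\bm x\in[0,1]^d$,
\[
\ind\{\bm x\le\bm u\}-p(\bm x)\le K\,\ind\{\bm x\le\bm u\}+K\sum_{i:\ m<x_i\le u_i}\frac1{R(x_i)}.
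\]
Insert $\bm U$ and take expectations. The first term gives $KC(\bm u)\le Km$. As the $U_i$ are uniform, the second gives $K\int_m^{\max_iu_i}R(x)/R(x)\,dx\le K(1-m)$.
\end{proof}

To evaluate $K$ we need some numerical values in low dimensions. Put
\[
\beta_d=\Bigl(\frac32+\frac3{2(d-2)}+\frac1{d-1}\Bigr)^{-1},\qquad
\lambda_d^*=\Bigl(1+\frac1{\sqrt{d-1}}\Bigr)^{-2}.
\]
These quantities and $f_d(r,j)$ increase with $d$. So each entry of Table~\ref{tab} follows from one evaluation at an end of the stated range. The last row also shows that $\kappa_d>2/3$ for all $d\ge17$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
$d$ & $(r,j)$ & $\kappa_d\ge f_d(r,j)\ge$ & $\beta_d\le$ & $\lambda_d^*\le$\\ \hline
4 & (2,2) & 0.4166 & -- & 0.4020\\
5 & (2,2) & 0.4500 & 0.4445 & 0.4445\\
6 & (3,2) & 0.4800 & -- & 0.4775\\
7 & (3,2) & 0.5142 & 0.5085 & 0.5043\\
8 & (3,2) & 0.5357 & 0.5284 & 0.5267\\
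9 & (4,2) & 0.5555 & 0.5437 & 0.5459\\
10--11 & (4,2) & 0.5777 & 0.5661 & 0.5773\\
12--13 & (4,2) & 0.6060 & 0.5815 & 0.6022\\
14--16 & (5,2) & 0.6357 & 0.5975 & 0.6317\\
17--18 & (6,2) & 0.6672 & 0.6052 & 0.6478
\end{tabular}
\medskip
\caption{Bounds used in Lemmas~\ref{Lopt} and~\ref{Ldown}.}\label{tab}
\end{table}

\begin{lemma}\label{Lopt}
We have $K=\kappa_d$. If $d\ne4,6$, then $\kappa_d=f_d(r,j)$ for some $1\le j\le r<d/2$.
\end{lemma}
\begin{proof}
Every admissible sequence satisfies
\begin{equation}\label{crit}
Q(\bm r)+KS(\bm r)\ge1-K,
\end{equation}
with equality exactly for the maximizers in \eqref{defK}. The empty sequence is not a maximizer.

\smallskip\noindent\emph{Step 1: some maximizer is constant.}
Take a maximizer $\bm r$ with the largest sum of entries, and write $Q=Q(\bm r)$, $S=S(\bm r)$. Suppose that $r_1=\dots=r_l=x<y=r_{l+1}$. Then $l\le x\le d-2$.

Assume first that $x\le2l-3$. Then $x\ge l\ge3$ and $d\ge5$, and
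\[
S\ge\frac lx+\frac1y\ge\frac12+\frac3{2(d-2)}+\frac1{d-1}.
\]
So $K<\beta_d<2/3$. For $d\ne6$ this contradicts $K\ge\kappa_d$, by Table~\ref{tab}. For $d=6$ we have $x\le4$, which forces $l=x$. Then $S\ge6/5$ and $K<5/11<\kappa_6$, again a contradiction.

Now assume that $x\ge2l-2$, and put
\[
\psi(z)=\frac{z(z-1)}{z-l}=z+l-1+\frac{l(l-1)}{z-l}.
\]
Raising $r_l$ by one gives an admissible sequence which is not a maximizer. By \eqref{crit}, $Q/(x-l+1)>K/(x(x+1))$, that is, $\psi(x+1)>K/Q$.

Lowering $r_{l+1}$ by one gives a sequence which also satisfies \eqref{crit}. Indeed, it is admissible unless $y=l+1$. In that case $x=l\le2$ and $d\ge l+2$. The new sequence has a sum of reciprocals of at least $1+1/l$, and \eqref{crit} follows from $K\ge l/(2l+1)$. The latter holds because $\kappa_d\ge1/3$ for $d\ge3$ and $\kappa_d\ge5/12$ for $d\ge4$. Thus $K/(y(y-1))\ge Q/(y-l)$, that is, $K/Q\ge\psi(y)$.

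We have obtained $\psi(x+1)>\psi(y)$. But for integers $z\ge x+1$ we have $z-l\ge\max\{l-1,1\}$, and so
\[
\psi(z+1)-\psi(z)=1-\frac{l(l-1)}{(z-l)(z-l+1)}\ge0.
\]
This contradiction completes Step 1.

\smallskip\noindent\emph{Step 2: one may take $r\le d/2$.}
Let $[r,j]$ be a constant maximizer with the smallest $r$, and put $q=\binom rj/\binom dj$. If $r=1$, then $r<d/2$ and the lemma is proved. So let $r\ge2$. We claim that
\begin{equation}\label{Kq}
K\ge(r-1)q.
\end{equation}
If $j<r$, comparison with $[r-1,j]$ in \eqref{crit} gives $Kj/(r(r-1))\ge qj/r$, which is \eqref{Kq}. If $j=r$, then $r\le d-2$, because $f_d(d-1,d-1)=f_d(1,1)$. In this case $1/q\ge\binom{r+2}2\ge2r-1$ and $K=(1-q)/2$, so \eqref{Kq} holds again.

The sequence $[r-1,j-1]$ is not a maximizer. Hence \eqref{crit} and \eqref{Kq} give
\[
q\Bigl(\frac{d-j+1}r-1\Bigr)>K\,\frac{r-j}{r(r-1)}\ge q\,\frac{r-j}r.
\]
Therefore $d+1>2r$, and $K=\kappa_d$ follows.

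\smallskip\noindent\emph{Step 3: $d=2r\ge8$ is impossible.}
There are three cases.

If $j\le2$, then $q\ge\frac{r-1}{2(2r-1)}\ge\frac3{14}$ and $K\le\frac r{r+1}\cdot\frac{11}{14}<\frac3{14}(r-1)$. This contradicts \eqref{Kq}.

If $3\le j\le r/2$, comparison with $[r-2,j-1]$ gives
\[
q\Bigl(\frac{(2r-j+1)(r-j)}{r(r-1)}-1\Bigr)>K\,\frac{r-2j}{r(r-2)}\ge q\,\frac{r-2j}r.
\]
This means $2r-j+1>2(r-1)$, which contradicts $j\ge3$.

If $j>r/2$, then $K<r/(r+j)<2/3$, so $d\le16$. We have $f_8(4,3)=\frac{26}{49}$, $f_{10}(5,3)=\frac{55}{96}$ and $f_{14}(7,4)<0.615$. For the remaining pairs, $r/(r+j)$ is at most $\frac12,\frac59,\frac35,\frac7{12},\frac8{13}$ for $d=8,10,12,14,16$, respectively. Each of these numbers is below the corresponding lower bound for $\kappa_d$ in Table~\ref{tab}.
\end{proof}

It remains to bound the difference in the opposite direction. Let
\[
g(k)=\Bigl(\frac d{d-k}+\frac d{k(d-1)}\Bigr)^{-1},\qquad\lambda_d=\max_{1\le k\le d-1}g(k).
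\]

\begin{lemma}\label{Ldown}
For every $C\in\Cd$ we have $\bar C(\bm u)-C(\bm u)\le\lambda_d\le\min\{\lambda_d^*,\kappa_d\}$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_d$ and fix $i_0$ with $u_{i_0}=m$. Put $w_i(\bm x)=\frac1{d-1}\#\{h\ne i:x_h\le m\}$. Suppose that $x_i>u_i$ for some $i$. The event $\bm x\le\bm u_\pi$ requires $u_{\pi(i)}\ge x_i$, which has probability $R(x_i)/d$ for a uniform $\pi$ and implies $\pi(i)\ne i_0$. Given this, $h=\pi^{-1}(i_0)$ is uniform on the $d-1$ positions other than $i$, and it must satisfy $x_h\le m$. Since $w_i\le1$, we get
\[
p(\bm x)\le\frac{R(x_i)}d\,w_i(\bm x)\le\lambda w_i(\bm x)+\Bigl(\frac{R(x_i)}d-\lambda\Bigr)^+.
\]
Also $w_i\le w_{i_0}+\ind\{i\ne i_0\}/(d-1)$. Hence, for all $\bm x\in[0,1]^d$,
\[
p(\bm x)-\ind\{\bm x\le\bm u\}\le\lambda w_{i_0}(\bm x)+\sum_{i:\ x_i>u_i}\Bigl[\Bigl(\frac{R(x_i)}d-\lambda\Bigr)^++\frac{\lambda\,\ind\{i\ne i_0\}}{d-1}\Bigr].
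\]
For $x>m$ let $k=k(x)=d-R(x)\in\{1,\dots,d\}$. Taking expectations gives
\[
\bar C(\bm u)-C(\bm u)\le\lambda m+\int_m^1\Bigl[k\Bigl(\frac{d-k}d-\lambda\Bigr)^++\lambda\,\frac{k-1}{d-1}\Bigr]dx.
\]
The integrand is at most $\lambda$. This is clear if the positive part vanishes, and otherwise it is equivalent to $g(k)\le\lambda$. The first inequality follows.

The Cauchy--Schwarz inequality gives $1/g(k)\ge(1+(d-1)^{-1/2})^2$, so $\lambda_d\le\lambda_d^*$. Table~\ref{tab} now shows that $\lambda_d\le\kappa_d$ for $4\le d\le18$, and $\lambda_3=1/3=\kappa_3$.

Let $d\ge19$ and let $k$ maximize $g$. Since $g(1)=f_d(1,1)$, we may assume $k\ge2$. From $g(k)\ge g(k-1)$ we get $(d-1)k(k-1)\le(d-k)(d-k+1)$, and hence $k^2\le d$. Therefore
\[
d\ge4k+2+\frac2{k-1}=\frac{2k(2k-1)}{k-1},
\]
where we use $d\ge19$ for $k\le4$ and $d\ge k^2$ for $k\ge5$. In particular $2k\le d/2$, and
\[
\kappa_d\ge f_d(2k,2)=\frac k{k+1}\Bigl(1-\frac{2k(2k-1)}{d(d-1)}\Bigr)\ge\frac k{k+1}\cdot\frac{d-k}{d-1}\ge g(k).
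\]
The last inequality is equivalent to $d-k-1\le d(d-k)/(d-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The upper bound follows from Lemmas~\ref{Lup}--\ref{Ldown}. For $d\ne4,6$ choose $r<d/2$ and $j$ as in Lemma~\ref{Lopt}. Let $m=r/(r+j)$ and $\bm u=(m,\dots,m,1,\dots,1)$, with $r$ ones.

Define a random set $H$ as follows. With probability $m$ it is a uniformly chosen $j$-subset of the last $r$ indices, and with probability $1-m$ it is the set of the first $d-r$ indices. Every index lies in $H$ with probability $mj/r=1-m$. Given $H$, let $U_i$ be uniform on $(m,1]$ for $i\in H$ and uniform on $[0,m]$ otherwise, independently. Then the distribution function $C$ of $\bm U$ is a copula, and $C(\bm u)=m$.

The event $\bm U\le\bm u_\pi$ means that $H$ is contained in the set of positions of the $r$ ones of $\bm u_\pi$. This is impossible if $|H|=d-r>r$. Hence $\bar C(\bm u)=m\binom rj/\binom dj$, and $C(\bm u)-\bar C(\bm u)=f_d(r,j)=\kappa_d$.
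\end{proof}

For the lower bound in Theorem~\ref{T3} we use a copula with many comonotone coordinates and a few mutually exclusive upper tails. The proof compares sampling with and without replacement, as in the finite de Finetti theorem of \citet{DF}.

\begin{lemma}\label{Llow}
For every integer $k$ with $1\le k<d/2$,
\[
\delta_d\ge\gamma-\frac1k-\frac k{9(d-2k)}.
\]
\end{lemma}
\begin{proof}
Put $n=d-k$ and $z=1-1/k$. Let $Z$ be uniform on $[0,1]$. Let $C$ be the copula of the vector with $U_1=\dots=U_n=Z$ and $U_{n+i}=(Z+i/k)\bmod1$ for $1\le i\le k$. Then
\[
\PP(U_1,\dots,U_n\le z)=z,\qquad\PP(U_{n+1},\dots,U_d\le z)=0.
\]
Let $G\in\Ed$ and $\delta=\|C-G\|$. Let $\bm Y$ have distribution function $G$, and put $N=\#\{i\le n:Y_i>z\}$. Then $\EE N=n/k$ and $\PP(N>0)\le\delta+1/k$. By exchangeability, for any $k$ of the variables $Y_1,\dots,Y_n$, the probability that none exceeds $z$ is at most $\delta$. Put $T=kN/(n-k)$. Averaging over the $k$-subsets, we obtain
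\[
\delta\ge\EE\frac{\binom{n-N}k}{\binom nk}\ge\EE\Bigl[\bigl((1-T/k)^+\bigr)^k\Bigr]\ge\EE e^{-T}-\frac1k.
\]
For the last step, note that $e^T(1-T/k)^k\ge(1-T^2/k^2)^k\ge1-T^2/k$ if $T\le k$, that $T^2e^{-T}\le1$, and that $e^{-T}\le1/k$ if $T>k$.

Put $B=e^{-1/\gamma}=0.158\ldots$ and $A=1-B-B/\gamma=0.549\ldots$. The tangent to $1-e^{-T}$ at $T=1/\gamma$ is $A+BT$. By concavity, $1-e^{-T}\le A\,\ind\{T>0\}+BT$ for $T\ge0$. Hence
\[
1-\delta\le\frac1k+A\Bigl(\delta+\frac1k\Bigr)+B\Bigl(1+\frac k{d-2k}\Bigr).
\]
The equation $\varphi(\gamma)=1$ reads $1-\gamma=A\gamma+B$. Subtracting it gives
\[
\gamma-\delta\le\frac1k+\frac B{1+A}\cdot\frac k{d-2k},
\]
and $B/(1+A)<1/9$.
\end{proof}

For the upper bound we use the stratified sample of \citet{MBC}. Let $X_i=(\sigma(i)-\xi_i)/d$, where $\sigma$ is uniform on $S_d$, the $\xi_i$ are uniform on $[0,1]$, and all are independent. The vector $\bm X$ is exchangeable and has uniform margins. Such vectors are known to be negatively dependent \citep[cf.][]{JP}. We need a quantitative form of this fact.

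\begin{lemma}\label{Llhs}
If $b_1,\dots,b_d\ge0$ and $s=\sum_ib_i\ge9/5$, then
\[
\PP(X_i\ge b_i\text{ for all }i)\le\exp\Bigl(-s-\frac1{12\sqrt d}\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume that the probability is positive and that $1>b_1\ge\dots\ge b_d$. Fix $i$, write $db_i=n+\theta$ with $n=\lfloor db_i\rfloor$, and put $\tilde b_i=n/d$. Condition on the event $F=\{X_h\ge b_h\text{ for all }h<i\}$. The conditional probability that $(\sigma(1),\dots,\sigma(i-1))$ equals a tuple $(c_1,\dots,c_{i-1})$ of distinct values is proportional to
\[
\prod_{h<i}\PP(c_h-\xi_h\ge db_h).
\]
Each factor is nondecreasing in $c_h$ and vanishes for $c_h\le n$.

Let $\alpha_c$ be the conditional probability that $c$ does not occur in this tuple. Then $\sum_{c>n}\alpha_c=d-n-i+1$. Replacing the value $n+1$ by an unused larger value does not decrease the product, so $\alpha_{n+1}\ge\alpha_c$ for all $c>n$. Consequently
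\begin{align*}
\PP(X_i\ge b_i\mid F)&=\frac{\sum_{c>n}\alpha_c-\theta\alpha_{n+1}}{d-i+1}
\le\frac{d-n-i+1}{d-i+1}\Bigl(1-\frac\theta{d-n}\Bigr)\\
&=(1-b_i)\Bigl(1-\frac{n(i-1)}{(d-n)(d-i+1)}\Bigr)
\le\exp\Bigl(-b_i-\frac{b_i^2}2-\frac{(i-1)\tilde b_i}d\Bigr).
\end{align*}
Multiplying over $i$, we see that it suffices to prove
\[
\frac12\sum_ib_i^2+\frac1d\sum_i(i-1)\tilde b_i\ge\frac1{12\sqrt d}.
\]
We have $\sum_i\tilde b_i\ge s-1\ge4/5$. Let $k=\lceil\sqrt d\,\rceil\le2\sqrt d$. If $\sum_{i\le k}\tilde b_i\ge3/5$, the first term is at least $9/(50k)\ge9/(100\sqrt d)$ by the Cauchy--Schwarz inequality. Otherwise $\sum_{i>k}\tilde b_i\ge1/5$, and the second term is at least $k/(5d)\ge1/(5\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The lower bound is trivial for $d\le13$, since then $2/\sqrt d>\gamma$. For $d\ge14$ take $k=\lceil\sqrt d\,\rceil$. Then $k\le d/3$, and Lemma~\ref{Llow} gives $\delta_d\ge\gamma-\frac1{\sqrt d}-\frac2{3\sqrt d}$.

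For the upper bound put $t=\gamma-1/(400\sqrt d)\in(\frac12,\gamma)$ and $\eta=1/(12\sqrt d)$. With probability $t$ let $Y_i=1-tX_i$ for all $i$. With probability $1-t$ let $Y_1=\dots=Y_d$ be uniform on $[0,1-t]$. The distribution function $G$ of $\bm Y$ belongs to $\Ed$. We show that
\begin{equation}\label{sandwich}
M-t\le G\le W+t.
\end{equation}
Since $W\le C\le M$, this gives $\|C-G\|\le t$ for every $C\in\Cd$.

The left inequality follows from $G\ge\min\{M,1-t\}$. For the right one, note that $G-W$ is nondecreasing in each argument where $\sum_i(1-u_i)\ge1$. By the Lipschitz property, it is nonincreasing in each argument where $\sum_i(1-u_i)\le1$. So it suffices to consider $\sum_i(1-u_i)=1$, where $W(\bm u)=0$. Lemma~\ref{Llhs}, with $b_i=(1-u_i)/t$ and $s=1/t>9/5$, gives $G(\bm u)\le1-t+te^{-1/t-\eta}$. Using $\varphi'<2$, $t>\frac12$ and $1-e^{-\eta}\ge0.95\,\eta$, we get
\[
G(\bm u)-t\le\varphi(\gamma)-\varphi(t)-te^{-1/t}(1-e^{-\eta})
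\le\frac1{\sqrt d}\Bigl(\frac1{200}-\frac{0.95}{24e^2}\Bigr)<0.
\]
This proves \eqref{sandwich}.
\end{proof}

\section{Additional Results}\label{add}
The differences $C-C_\pi$ and $C_\pi-C$ have the same largest possible value, by Lemma~\ref{Ltwo}. For the symmetrization this is no longer so: the two one-sided maxima approach $1$ at different rates.

\begin{lemma}
As $d\to\infty$,
\begin{align}
\max_{C\in\Cd}\max_{\bm u}\bigl(C(\bm u)-\bar C(\bm u)\bigr)&=\kappa_d=1-\frac{e\log d}d+O\Bigl(\frac1d\Bigr),\label{as1}\\
\max_{C\in\Cd}\max_{\bm u}\bigl(\bar C(\bm u)-C(\bm u)\bigr)&=1-\frac2{\sqrt d}+O\Bigl(\frac1d\Bigr).\label{as2}
\end{align}
\end{lemma}
\begin{proof}
The first equality in \eqref{as1} was shown for $d\ge7$ in the proof of Theorem~\ref{T2}. With $s=j/r$ and $q=\binom rj/\binom dj$ we have
\[
1-f_d(r,j)=\frac{s+q}{1+s}.
\]
The choice $r=\lfloor d/e\rfloor$, $j=\lceil\log d\rceil$ gives $q\le(r/d)^j\le1/d$. Hence $1-\kappa_d\le e(\log d)/d+O(1/d)$.

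It follows that a maximizing pair satisfies $s=O((\log d)/d)$ and $j=O(\log d)$. Since $r\log(d/r)\le d/e$, we get for large $d$
\[
q\ge\Bigl(\frac rd\Bigr)^j(1-s)^j\ge\frac12e^{-sd/e}.
\]
The minimum of $s+\frac12e^{-sd/e}$ over real $s$ is $\frac ed\log\frac d2$. The division by $1+s$ costs only $O((\log d)^2/d^2)$, so \eqref{as1} follows.

The upper bound in \eqref{as2} follows from Lemma~\ref{Ldown} and the expansion of $\lambda_d^*$. For the lower bound let $k=\lceil\sqrt d\,\rceil$ and let $Z$ be uniform. Put $U_i=(Z+i/k)\bmod1$ for $i\le k$ and $U_i=U_1$ for $i>k$, and let $C$ be the copula of $\bm U$. Let $\bm u$ have its first $k$ components equal to $1-1/k$ and the others equal to $1$. Then $C(\bm u)=0$.

A $k$-subset $I$ of $\{1,\dots,d\}$ indexes exactly $1+|I\cap\{2,\dots,k\}|$ different variables. The events that these exceed $1-1/k$ are disjoint and have probability $1/k$ each. Averaging over $I$ gives
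\[
\bar C(\bm u)=1-\frac1k-\frac{k-1}d\ge1-\frac2{\sqrt d}.\qedhere
\]
\end{proof}

\appendix
\section{Examples}
\begin{example}
Let $d=4$. By \eqref{unif}, the maximum of $\|C-C_\pi\|$ is $1/2$ for transpositions and $3$-cycles. It is $3/5$ for double transpositions and $4$-cycles. At $\bm u=(0.6,0.6,0.8,1)$, the extremal point used by \citet{HS}, formula \eqref{point} gives $0.6$ for the order-reversing permutation but only $0.4$ for the cyclic shift.
\end{example}

\begin{example}
Let $d=5$, and let
\[
C(\bm u)=\bigl(\min\{u_1,u_2,u_3\}+\min\{u_4,u_5\}-1\bigr)^+
\]
be the copula of $(Z,Z,Z,1-Z,1-Z)$. It equals $\frac12$ at $\bm u=(\frac12,\frac12,\frac12,1,1)$ and vanishes at the other nine rearrangements of this point. Thus $C(\bm u)-\bar C(\bm u)=\frac12-\frac1{20}=\kappa_5$, and $C$ attains the bound of Theorem~\ref{T2}.
\end{example}

\end{document}
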